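# Block Coordinate Descent BFGS Converges in Every Fair Block Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and O'Neill's main theorem states that Block BFGS converges almost surely on strongly convex problems when blocks are sampled independently and uniformly. We remove the sampling hypothesis. If the diagonal Hessian blocks are Hölder continuous, or satisfy a weaker logarithmic Dini condition, the unmodified method converges for every order that visits each block infinitely often. The BFGS matrices stay uniformly well conditioned. The optimality gap contracts by a fixed factor whenever all blocks have been visited, however long this takes. When the line search prefers unit steps, the updates are asymptotically exact block minimizations. Without second derivatives, we prove R-linear convergence for independent, cyclic and permuted orders. The global results extend to non-smooth objectives that are smooth near the accumulation points.

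## 1 Background

BFGS with a Wolfe line search converges on smooth convex problems without any safeguard on its Hessian approximations. This was proved by Powell [2], and the argument was developed in [3, 4]. Explicit global rates are now known, both with strong convexity [5] and without it [6]. Guo and Lewis [7] and Xie [8] treat classes of non-smooth functions, and [8] also gives convex non-smooth examples on which BFGS fails. In all these works, every iteration updates the whole vector of variables.

Yao and O'Neill [1] proposed *Block BFGS*, which moves one block of variables at a time and keeps one BFGS matrix per block. Their motivating problem is the overlapping GroupLASSO,

$$\min_{x\in\mathbb R^p}\ F(x)=f(x)+\lambda_1\|x\|_1+\lambda_2\sum_j w_j\|x_{G_j}\|_2, \tag{1.1}$$

with a smooth loss $f$. For a strongly convex $C^2$ objective and i.i.d. uniform sampling, [1, Theorem D.1] states almost sure convergence, with no rate. Their Theorem E.1 extends this to objectives that are $C^2$ near the accumulation points of the iterates.

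### The Order of the Blocks

These theorems do not cover cyclic or adaptive orders, or the permuted sweeps in the pseudocode of [1]. Other analyses of variable-metric block methods, such as [9, 10, 11], assume uniform spectral bounds on the metrics and use random or essentially cyclic orders. For unmodified BFGS matrices, such bounds have to be proved.

Exact coordinate minimization of a smooth strongly convex function needs only that each coordinate be visited infinitely often. This is the classical *free-steering* theorem; see Schechter [12] and [13, Chapter 14]. For unrestricted products of relaxed projections onto subspaces, Güntürk and Thao [14] bound the path length and the distribution of step lengths.

We prove a free-steering theorem for Block BFGS, with a linear rate. To our knowledge, it is the first convergence theorem that restricts neither the order nor the spectra of the BFGS matrices. Its main ingredient is a path-length bound that does not depend on the conditioning of those matrices.

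## 2 Block Coordinate Descent BFGS

### 2.1 Limitations of the Trace–Determinant Argument

The classical argument shows that, in each block, a positive fraction of the steps make a good angle with the negative partial gradient. It does not say when those steps occur. Under an arbitrary order, all good steps of a block could fall at times when its partial gradient is already negligible. Each partial gradient then vanishes along its own subsequence, which does not force the full gradient to vanish along any subsequence.

The usual proof that BFGS matrices stay bounded is also unavailable. It uses $\sum_k\|x_k-x^*\|<\infty$, which can fail when a block is neglected for long periods.

### 2.2 Problem Definition and Level Set

Let $F:\mathbb R^p\to\mathbb R$ be convex, and $m$-strongly convex on $\mathcal D=\{x:F(x)\le F(x_0)\}$. Then $\mathcal D$ is compact and $F$ has a unique minimizer $x^*$. We assume $x_0\ne x^*$ and write $\Delta_k=F(x_k)-F(x^*)$. If $F$ is differentiable at $x\in\mathcal D$, then

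$$F(x')\ge F(x)+\nabla F(x)^\top(x'-x)+\tfrac m2\|x'-x\|^2\qquad(x'\in\mathcal D). \tag{2.1}$$

We will also use the standard consequences $\frac m2\|x_k-x^*\|^2\le\Delta_k\le\|\nabla F(x_k)\|^2/(2m)$ of strong convexity.

### 2.3 Block Partition and Block Orders

Write $x=(x^{(1)},\dots,x^{(n_B)})$ with $x^{(i)}\in\mathbb R^{p_i}$. An *order* is any sequence $(i_k)$ in $\{1,\dots,n_B\}$. It may depend on the run in any way. It is *fair* if every block occurs infinitely often.

An interval $[a,b)$ consists of the steps $a,\dots,b-1$, which lead from $x_a$ to $x_b$. A *round* is an interval that visits every block. Let $R(k)$ be the largest number of disjoint rounds in $[0,k)$. An order is fair exactly when $R(k)\to\infty$.

### 2.4 Algorithm Description

Fix $0<c_1<c_2<1$ and symmetric positive definite matrices $B_0^{(i)}$. Let $B_k$ be the block-diagonal matrix with blocks $B_k^{(i)}$.

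**Algorithm 1 (Block BFGS).** For $k=0,1,\dots$, with $i=i_k$:

1. Compute $g_k=\nabla_iF(x_k)$. If $g_k=0$, the step is *null*: set $s_k=0$ and change nothing.
2. Otherwise set $d_k=-[B_k^{(i)}]^{-1}g_k$ and $x_{k+1}^{(i)}=x_k^{(i)}+s_k$, where $s_k=\alpha_kd_k$ and $\alpha_k>0$ is any stepsize satisfying
$$F(x_{k+1})\le F(x_k)+c_1g_k^\top s_k,\qquad \nabla_iF(x_{k+1})^\top s_k\ge c_2g_k^\top s_k. \tag{2.2}$$
3. With $y_k=\nabla_iF(x_{k+1})-g_k$, set
$$B_{k+1}^{(i)}=B_k^{(i)}-\frac{B_k^{(i)}s_ks_k^\top B_k^{(i)}}{s_k^\top B_k^{(i)}s_k}+\frac{y_ky_k^\top}{y_k^\top s_k}. \tag{2.3}$$

The other blocks of $x_k$ and $B_k$ are unchanged. This is the iteration analyzed in [1, Theorems D.1 and E.1], where $y_k$ is a gradient difference of the function being minimized.

### 2.5 Smoothness Assumptions

**Assumption 2.1.** *A compact set $U\subset\mathcal D$ contains every segment $[x_k,x_{k+1}]$. The function $F$ is $C^1$ near $U$, and $\nabla F$ is $M$-Lipschitz on $U$, with $M\ge m$.*

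For smooth objectives one takes $U=\mathcal D$. Smaller sets are used in Appendix E.

**Assumption 2.2.** *The function $F$ is $C^2$ near $U$. On $U$, the diagonal Hessian blocks $H_i=\nabla^2_{ii}F$ satisfy*

$$mI\preceq H_i(x)\preceq MI,\qquad \|H_i(x)-H_i(x')\|\le\omega(\|x-x'\|),$$

*where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and*

$$\int_0^1\omega(t)\,\big(\log(1/t)\big)^{n_B-1}\,\frac{dt}{t}<\infty. \tag{2.4}$$

Condition (2.4) implies $\omega(0+)=0$. It holds for every Hölder modulus. It also holds if $\omega(t)=O((\log(1/t))^{-\beta})$ near zero for some $\beta>n_B$.

## 3 Global Convergence Analysis

**Theorem 3.1 (Convergence in every fair order).** *Under Assumptions 2.1 and 2.2, there are constants $C\ge1$ and $c\in(0,1)$ such that, for every order and every choice of Wolfe stepsizes:*

- *(a) $C^{-1}I\preceq B_k\preceq CI$ for all $k$;*
- *(b) $\sum_{k\ge a}\|s_k\|\le C\sqrt{\Delta_a}$ for all $a$;*
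- *(c) $\Delta_b\le(1-c)\Delta_a$ for every round $[a,b)$.*

*Consequently*

$$\Delta_k\le(1-c)^{R(k)}\Delta_0,$$

*and $x_k\to x^*$ for every fair order. The constants depend only on $p,n_B,m,M,c_1,c_2,\omega,\Delta_0$ and the extreme eigenvalues of $B_0$.*

Fairness cannot be dropped, since a block that is no longer visited cannot move.

To describe the asymptotic rate, let $Q=\nabla^2F(x^*)$, and let $Q_{\rm d}$ be its block-diagonal part. Let $P_i$ be the $p\times p_i$ matrix that embeds block $i$ in $\mathbb R^p$. Exact minimization of $\frac12w^\top Qw$ over block $i$ is the linear map

$$T_i=I-P_iQ_{ii}^{-1}P_i^\top Q.$$

**Theorem 3.2 (Asymptotically exact block minimization).** *Let Assumptions 2.1 and 2.2 hold, let the order be fair, and let $c_1<1/2$. Suppose the line search returns $\alpha_k=1$ whenever this value satisfies (2.2). Then $\alpha_k=1$ at all sufficiently late non-null steps, and*

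$$x_{k+1}-x^*=T_{i_k}(x_k-x^*)+o(\|x_k-x^*\|). \tag{3.1}$$

*For the cyclic order, $\limsup_r\|x_{rn_B}-x^*\|^{1/r}$ is at most the spectral radius of the block Gauss–Seidel matrix $T_{n_B}\cdots T_1$. If each $i_k$ is uniform and independent of the past, then almost surely*

$$\limsup_{k\to\infty}\Delta_k^{1/k}\le1-\frac{\lambda_{\min}(Q_{\rm d}^{-1}Q)}{n_B}. \tag{3.2}$$

Both rates are invariant under linear changes of variables inside the blocks.

Assumption 2.2 asks slightly more than the continuity of the Hessian used in [1]. The next theorem asks less.

**Theorem 3.3 (Convergence without second derivatives).** *Under Assumption 2.1 alone, there is a constant $C$, depending only on $p,m,M,c_1,c_2,B_0$, such that for every order*

$$\Delta_k\le\Delta_0\exp\!\big(-R(k)\,e^{-Ck/R(k)}\big)\qquad\text{whenever }R(k)\ge1. \tag{3.3}$$

*Thus $x_k\to x^*$ R-linearly if $\liminf_kR(k)/k>0$. This condition holds for essentially cyclic orders and arbitrarily permuted sweeps. It holds almost surely for i.i.d. sampling with any positive probabilities.*

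Theorem 3.3 contains [1, Theorem D.1], and Corollary E.1 below contains [1, Theorem E.1].

**Outline of the proof of Theorem 3.1.** Call an interval *stable* if each eigenvalue of each BFGS matrix varies on it by at most a fixed factor. The matrices themselves may be arbitrarily ill conditioned. We show that the path length of a stable interval is at most a constant times the square root of its decrease in $F$. We also show that, beyond a finite initial budget, the spectrum moves only as much as the true Hessian blocks move. Since the total decrease is finite, these two facts allow only boundedly many changes of spectral scale.

Appendices B–D contain the proofs.

## 4 Conclusion

On strongly convex problems with mildly regular Hessians, Block BFGS needs neither random sampling nor spectral safeguards. It converges whenever every block keeps being visited, and each round reduces the gap by a fixed factor. With the usual preference for unit steps, its updates agree to first order with exact block minimization.

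### 4.1 Limitations

The constants in Theorem 3.1 grow rapidly with the dimension and are not practical complexity estimates. We use strong convexity throughout and do not address the merely convex statements of [1]. The non-smooth results do not exclude accumulation at a non-optimal kink. For general strongly convex objectives, failure is possible even with one block [8].

### 4.2 Outlook

We do not know whether convergence in every fair order survives when the Hessian is only continuous. The path-length bound of Proposition C.5 uses no second derivatives. A counterexample would therefore need BFGS matrices with unbounded norm or unbounded inverse.

## References

[1] Y. Yao and M. O'Neill. (2025). Block Coordinate Descent BFGS Method on Convex Non-smooth Problems. Manuscript.

[2] M. J. D. Powell. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proceedings*, 9, 53–72.

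[3] R. H. Byrd, J. Nocedal, and Y.-X. Yuan. (1987). Global convergence of a class of quasi-Newton methods on convex problems. *SIAM J. Numer. Anal.*, 24, 1171–1190.

[4] R. H. Byrd and J. Nocedal. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, 727–739.

[5] Q. Jin, R. Jiang, and A. Mokhtari. (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *NeurIPS*, 37.

[6] L. Ding, Q. Jin, J. Yang, and B. Zhou. (2026). On the complexity of the BFGS method for smooth convex optimization without strong convexity. *arXiv:2608.16009*.

[7] J. Guo and A. S. Lewis. (2018). Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM J. Optim.*, 28.

[8] Y. Xie. (2026). BFGS on convex nonsmooth functions: convergence and failure. *arXiv:2611.39599*.

[9] E. Chouzenoux, J.-C. Pesquet, and A. Repetti. (2016). A block coordinate variable metric forward–backward algorithm. *J. Global Optim.*, 66, 457–485.

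[10] K. Fountoulakis and R. Tappenden. (2015). A flexible coordinate descent method. *arXiv:1507.03713*.

[11] C.-P. Lee and S. J. Wright. (2018). Inexact variable metric stochastic block-coordinate descent for regularized optimization. *arXiv:1807.09146*.

[12] S. Schechter. (1962). Iteration methods for nonlinear problems. *Trans. Amer. Math. Soc.*, 104, 179–189.

[13] J. M. Ortega and W. C. Rheinboldt. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.

[14] C. S. Güntürk and N. T. Thao. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv preprint.

[15] R. Fletcher. (1970). A new approach to variable metric algorithms. *Comput. J.*, 13, 317–322.

[16] J. E. Dennis and J. J. Moré. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28, 549–560.

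## A Notation Dictionary

| Symbol | Meaning |
|---|---|
| $\delta_k$ | actual decrease $F(x_k)-F(x_{k+1})$ |
| $\delta(J)$ | total decrease $\sum_{k\in J}\delta_k$ on an interval $J$ |
| $\tau_k$ | predicted decrease $-g_k^\top s_k$ |
| $\gamma_k$ | $g_k^\top[B_k^{(i_k)}]^{-1}g_k$ |
| $L$ | $M^2/m$ |
| $\lambda_j(B)$ | $j$-th smallest eigenvalue of $B$ |

At a null step, $\delta_k=\tau_k=\gamma_k=0$. In the proofs, $C$ and $c$ are positive constants that may change from line to line.

## B Bounds on a Single Step

Assumption 2.1 is in force throughout Appendices B–D.

**Lemma B.1.** *At a non-null step, write $B=B_k^{(i_k)}$ and $B_+=B_{k+1}^{(i_k)}$. Then*

$$\tfrac m2\|s_k\|^2\le\tau_k,\qquad c_1\tau_k\le\delta_k\le\tau_k, \tag{B.1}$$

$$m\|s_k\|^2\le y_k^\top s_k\le M\|s_k\|^2,\qquad \frac{\|y_k\|^2}{y_k^\top s_k}\le L,\qquad \frac{\tau_k^2}{y_k^\top s_k}\le\frac{\delta_k}{c_1(1-c_2)}, \tag{B.2}$$

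$$B_+=B-\frac{g_kg_k^\top}{\gamma_k}+\frac{y_ky_k^\top}{y_k^\top s_k}\succ0,\qquad \Big(B-\frac{g_kg_k^\top}{\gamma_k}\Big)s_k=0, \tag{B.3}$$

$$\frac{\det B_+}{\det B}=\frac{y_k^\top s_k}{s_k^\top Bs_k}=\frac{\gamma_k\,y_k^\top s_k}{\tau_k^2}. \tag{B.4}$$

*Proof.* Inequality (2.1) gives $\delta_k+\frac m2\|s_k\|^2\le\tau_k$, and the Armijo condition gives $\delta_k\ge c_1\tau_k>0$. This proves (B.1).

Strong convexity and $\|y_k\|\le M\|s_k\|$ give the first two parts of (B.2). The curvature condition gives $y_k^\top s_k\ge(1-c_2)\tau_k$, and hence the third.

Finally, $Bs_k=-\alpha_kg_k$, $\tau_k=\alpha_k\gamma_k$ and $s_k^\top Bs_k=\alpha_k^2\gamma_k$. Substituting into (2.3) and the standard BFGS determinant formula gives (B.3) and (B.4). The update preserves positive definiteness because $y_k^\top s_k>0$. □

## C BFGS Update and Spectrum

### C.1 Stable Intervals

Let $\Gamma\ge1$. An interval $[a,b)$ is *$\Gamma$-stable* if

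$$\lambda_j(B_k^{(i)})\le\Gamma\,\lambda_j(B_l^{(i)})\qquad\text{for all }i,j\text{ and all }a\le k,l\le b.$$

Subintervals of a stable interval are stable. In Sections C.1 and C.2, $\Gamma$ is fixed and all constants depend only on $p,m,M,c_1,c_2,\Gamma$. In particular, they do not depend on the matrices.

Define the size $\rho(a,b)\ge0$ of an interval by

$$\rho(a,b)^2=\max_{a\le l\le b}\Big\{F(x_a)-F(x_l)+\tfrac m2\|x_l-x_a\|^2\Big\}.$$

For $\rho=\rho(a,b)$, the definition and (2.1) give

$$\delta([a,b))\le\rho^2,\qquad \max_{a\le l\le b}\|x_l-x_a\|\le\sqrt{2/m}\,\rho,\qquad \rho^2\le\max_{a\le l\le b}\nabla F(x_a)^\top(x_a-x_l). \tag{C.1}$$

The first lemma bounds later displacements in the metric at the start of the interval. The one-step identity used for part (iii) appears, for full BFGS, in [8, Lemma 2].

**Lemma C.1.** *Let $[a,b)$ be stable and visit block $i$ exactly $N\ge1$ times. Put $u_l=x_l^{(i)}-x_a^{(i)}$. There are constants $C_0,C_1$ such that:*

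- *(i) $\gamma_k\le C_0\delta_k$ and $s_k^\top B_k^{(i_k)}s_k\le C_0\|s_k\|^2$ for $a\le k<b$;*
- *(ii) $B_a^{(i)}\preceq(2\Gamma)^p\big(B_l^{(i)}+NL\,I\big)$ for $a\le l\le b$;*
- *(iii) $u_l^\top B_a^{(i)}u_l\le C_1N\rho(a,b)^2$ for $a\le l\le b$.*

*Proof.* (i) Null steps are trivial. At other steps, the ratio in (B.4) lies in $[\Gamma^{-p},\Gamma^p]$, and both bounds follow from (B.2).

(ii) Put $X=B_a^{(i)}+NL\,I$ and $Y=B_l^{(i)}+NL\,I$. By (B.2) and (B.3), each visit increases the block matrix by at most $L\,I$. Hence $Y\preceq2X$. Stability gives $\det Y\ge\Gamma^{-p}\det X$.

The eigenvalues of $X^{-1/2}YX^{-1/2}$ are therefore at most $2$, and their product is at least $\Gamma^{-p}$. So each is at least $(2\Gamma)^{-p}$. Thus $B_a^{(i)}\preceq X\preceq(2\Gamma)^pY$.

(iii) At a non-null visit $k$ to block $i$, we have $u_{k+1}=u_k+s_k$. The two parts of (B.3) give

$$u_{k+1}^\top B_{k+1}^{(i)}u_{k+1}=u_k^\top B_k^{(i)}u_k-\frac{(g_k^\top u_k)^2}{\gamma_k}+\frac{(y_k^\top u_{k+1})^2}{y_k^\top s_k}\le u_k^\top B_k^{(i)}u_k+L\|u_{k+1}\|^2.$$

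Other steps leave this quantity unchanged, and $u_a=0$. By (C.1), $u_l^\top B_l^{(i)}u_l\le(2/m)NL\rho(a,b)^2$. Now apply (ii) and (C.1). □

The next lemma is the central estimate. Once the active blocks have been visited often enough, the size of a stable interval must be comparable to one of $p$ numbers determined at its start.

Choose an orthonormal basis $v_1,\dots,v_p$ of eigenvectors of $B_a$, each supported in one block, and set

$$h_j=|v_j^\top\nabla F(x_a)|.$$

**Lemma C.2 (At most $p$ scales).** *There are constants $\Lambda\ge1$ and $N_0\in\mathbb N$ with the following property. Suppose $[a,b)$ is stable, each block it visits is visited at least $N_0$ times, and $\rho(a,b)>0$. Then*

$$\rho(a,b)\in\bigcup_{j=1}^p\,[\,h_j/\Lambda,\ \Lambda h_j\,].$$

*Proof.* Choose

$$\Lambda\ge\max\Big\{1,\ 2p\sqrt{2/m},\ 2M\sqrt{2/m},\ \sqrt{8C_0L}\Big\},\qquad N_0\ge32p^2C_0C_1.$$

Write $\rho=\rho(a,b)$ and suppose the conclusion fails. Then each $j$ satisfies $h_j<\rho/\Lambda$ or $h_j>\Lambda\rho$. By (C.1), some displacement $u=x_l-x_a$, with $a\le l\le b$, satisfies

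$$\rho^2\le\sum_{j=1}^p h_j\,|v_j^\top u|. \tag{C.2}$$

We show that every term is at most $\rho^2/(2p)$, which is a contradiction. Terms belonging to unvisited blocks vanish.

**Small components.** If $h_j<\rho/\Lambda$, then (C.1) gives $h_j|v_j^\top u|\le\sqrt{2/m}\,\rho^2/\Lambda\le\rho^2/(2p)$.

**Large components.** Let $h_j>\Lambda\rho$, and let $v_j$ belong to a block $i$ that is visited $N\ge N_0$ times. Regard $v=v_j$ as a vector in $\mathbb R^{p_i}$, and let $\lambda$ be its eigenvalue. At every visit $k$ to this block,

$$|v^\top g_k|\ge h_j-M\sqrt{2/m}\,\rho\ge h_j/2.$$

So the visit is non-null. Lemma C.1(i) and $\delta_k\le\rho^2$ give

$$\frac{(v^\top g_k)^2}{\gamma_k}\ge\frac{h_j^2}{4C_0\delta_k}\ge\frac{\Lambda^2}{4C_0}\ge2L.$$

By (B.2) and (B.3), it follows that

$$v^\top B_{k+1}^{(i)}v\le v^\top B_k^{(i)}v-\frac{h_j^2}{8C_0\delta_k}.$$

Sum over the $N$ visits and use $B_b^{(i)}\succ0$. Since $\sum\delta_k\le\rho^2$, Cauchy–Schwarz yields

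$$\lambda\ge\frac{h_j^2}{8C_0}\sum\frac1{\delta_k}\ge\frac{h_j^2N^2}{8C_0\rho^2}.$$

On the other hand, $v$ is an eigenvector of $B_a^{(i)}$, so Lemma C.1(iii) gives $\lambda(v_j^\top u)^2\le C_1N\rho^2$. Combining the two bounds,

$$h_j^2(v_j^\top u)^2\le\frac{8C_0C_1}{N}\rho^4\le\frac{\rho^4}{4p^2}.\qquad\square$$

**Lemma C.3 (No jumps in scale).** *There is a constant $C_2\ge1$ such that, if $[a,l+1)$ is stable and block $i_l$ is visited in $[a,l)$, then $\rho(a,l+1)\le C_2\,\rho(a,l)$.*

*Proof.* We may assume that step $l$ is non-null. Put $i=i_l$ and $\rho=\rho(a,l)$, and let $k$ be the last visit to $i$ before $l$. Cauchy–Schwarz gives

$$\tau_l=-(g_l-g_k)^\top s_l-g_k^\top s_l\le M\|x_l-x_k\|\,\|s_l\|+\sqrt{\gamma_k}\,\big(s_l^\top B_k^{(i)}s_l\big)^{1/2}.$$

Here $\|x_l-x_k\|\le C\rho$ and $\gamma_k\le C_0\rho^2$. Apply Lemma C.1(ii) to $[k,l)$ with $N=1$, and then Lemma C.1(i) to step $l$:

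$$s_l^\top B_k^{(i)}s_l\le(2\Gamma)^p(C_0+L)\|s_l\|^2.$$

Hence $\tau_l\le C\rho\|s_l\|$. By (B.1), $\|s_l\|\le C\rho$ and then $\delta_l\le C\rho^2$. The claim follows from the definition of $\rho(a,l+1)$. □

**Lemma C.4 (The beginning controls the rest).** *Let $[a,b)$ be stable and $a<a'\le b$. Suppose every block visited in $[a,b)$ is visited at least $N_0$ times in $[a,a')$. Then $\delta([a,b))\le C\rho(a,a')^2$.*

*Proof.* The numbers $\rho_l=\rho(a,l)$, for $a'\le l\le b$, are nondecreasing. By Lemma C.3, $\rho_{l+1}\le C_2\rho_l$. If $\rho_{a'}=0$, they all vanish and we are done.

Otherwise Lemma C.2 applies to each $[a,l)$, with the same numbers $h_j$. The intervals $[\rho_l,C_2\rho_l]$ cover $[\rho_{a'},\rho_b]$, and each lies in one of the $p$ intervals $[h_j/\Lambda,\,C_2\Lambda h_j]$. Comparing lengths on a logarithmic scale gives $\rho_b\le(C_2\Lambda^2)^p\rho_{a'}$. Conclude with (C.1). □

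### C.2 Path Length on a Stable Interval

We now induct on the number of blocks visited. This type of induction, and the form of the conclusion, come from the theory of unrestricted projections [14]. Lemma C.4 makes it available for arbitrarily ill-conditioned BFGS matrices.

**Proposition C.5.** *If a stable interval $J$ visits at most $q\le n_B$ blocks, then*

$$\sum_{k\in J}\|s_k\|\le C\sqrt{\delta(J)}, \tag{C.3}$$

$$\#\{k\in J:\delta_k>e^{-t}\delta(J)\}\le C(1+t)^q\qquad(t\ge0). \tag{C.4}$$

*Moreover, the steps of $J$ can be listed so that the $j$-th has length at most*

$$C\sqrt{\delta(J)}\,\exp(-c\,j^{1/n_B}). \tag{C.5}$$

*Proof.* We prove (C.3) and (C.4) together by induction on $q$. The constants grow at each stage, but there are at most $p$ stages. For $q=0$ the interval is empty.

Suppose $J$ visits exactly $q\ge1$ blocks. Cut $J$, from the left, into shortest intervals that visit all $q$ of them. This leaves a possibly empty remainder that visits fewer. Group the shortest intervals $N_0$ at a time into *epochs* $E_0,\dots,E_{r-1}$, and let $E_r$ be everything left over.

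Removing the last step of a shortest interval leaves an interval that visits $q-1$ blocks. So each $E_j$, including $E_r$, consists of at most $N_0$ single steps and at most $N_0$ intervals visiting at most $q-1$ blocks. By (B.1) and the induction hypothesis,

$$\sum_{k\in E_j}\|s_k\|\le C\sqrt{\delta(E_j)},\qquad \#\{k\in E_j:\delta_k>e^{-t}\delta(J)\}\le C(1+t)^{q-1}. \tag{C.6}$$

In particular, the squared size $\rho^2$ of $E_j$ is at most $C\delta(E_j)$.

Put $\theta_j=\delta(E_j\cup\dots\cup E_r)$. For $j<r$, Lemma C.4 applies to this union with initial part $E_j$. It gives

$$\theta_j\le C\delta(E_j)=C(\theta_j-\theta_{j+1}).$$

Hence $\delta(E_j)\le\theta_j\le e^{-cj}\delta(J)$ for $0\le j\le r$. Summing the first bound in (C.6) proves (C.3). A step counted in (C.4) must lie in some $E_j$ with $cj<t$. There are at most $1+t/c$ such indices, so the second bound in (C.6) proves (C.4).

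Finally, list the steps by decreasing $\delta_k$. By (C.4) with $q=n_B$, the $j$-th decrease is at most $\delta(J)\exp(1-(j/C)^{1/n_B})$. Together with (B.1), this gives (C.5). □

### C.3 Variation of the Spectrum

For positive definite $B$ and $H$, let $\ell(B,H)$ be the vector of logarithms of the eigenvalues of $H^{-1}B$, in nondecreasing order. The next lemma is Fletcher's eigenvalue monotonicity [15]. We include a proof.

**Lemma C.6.** *If $B_+$ is the BFGS update of $B$ with $s\ne0$ and $y=Hs$, then*

$$\|\ell(B_+,H)-\ell(B,H)\|_1=\|\ell(B,H)\|_1-\|\ell(B_+,H)\|_1.$$

*Proof.* Replacing $B$ by $H^{-1/2}BH^{-1/2}$ and $s$ by $H^{1/2}s$, we may assume $H=I$. Let $d$ be the dimension and $\Pi=ss^\top/\|s\|^2$. The inverse form of the update is

$$B_+^{-1}=(I-\Pi)B^{-1}(I-\Pi)+\Pi.$$

By Cauchy interlacing, the eigenvalues of $B_+$ are $1$ and numbers $\beta_1,\dots,\beta_{d-1}$ with $\lambda_j(B)\le\beta_j\le\lambda_{j+1}(B)$. Set $\beta_0=0$ and $\beta_d=\infty$. Then $\lambda_j(B_+)$ is the point of $[\beta_{j-1},\beta_j]$ nearest to $1$. This interval contains $\lambda_j(B)$, so $\lambda_j(B_+)$ lies between $1$ and $\lambda_j(B)$. Take logarithms and sum over $j$. □

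Now let Assumption 2.2 hold. Let $z_k\in\mathbb R^p$ be the concatenation of the vectors $\ell(B_k^{(i)},H_i(x_k))$, and put $\varepsilon_k=(p/m)\,\omega(\|s_k\|)$. By the Courant–Fischer theorem, the entry $z_{k,ij}$ for eigenvalue $j$ of block $i$ satisfies

$$m\,e^{z_{k,ij}}\le\lambda_j(B_k^{(i)})\le M\,e^{z_{k,ij}}. \tag{C.7}$$

**Lemma C.7.** *For every $k$,*

$$\|z_{k+1}-z_k\|_1\le\|z_k\|_1-\|z_{k+1}\|_1+4\varepsilon_k. \tag{C.8}$$

*Proof.* Null steps are trivial. If $H,H'\succeq mI$ and $\|H-H'\|\le\eta$, then each matrix is at most $1+\eta/m$ times the other. By Courant–Fischer, corresponding entries of $\ell(B,H)$ and $\ell(B,H')$ differ by at most $\eta/m$.

Let $i=i_k$ and

$$\bar H_k=\int_0^1H_i\big(x_k+t(x_{k+1}-x_k)\big)\,dt.$$

Then $y_k=\bar H_ks_k$, and $\bar H_k$ is within $\omega(\|s_k\|)$ of both $H_i(x_k)$ and $H_i(x_{k+1})$.

Form $z_k'$ from $z_k$ by replacing its $i$-th part with $\ell(B_k^{(i)},\bar H_k)$. Form $z_k''$ in the same way with $\ell(B_{k+1}^{(i)},\bar H_k)$. The perturbation bound, applied to every block, gives

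$$\|z_k'-z_k\|_1\le\varepsilon_k,\qquad \|z_{k+1}-z_k''\|_1\le\varepsilon_k. \tag{C.9}$$

By Lemma C.6 and (C.9),

$$\|z_k''-z_k'\|_1=\|z_k'\|_1-\|z_k''\|_1\le\|z_k\|_1-\|z_{k+1}\|_1+2\varepsilon_k.$$

The triangle inequality proves (C.8). □

## D Global Convergence

### D.1 Arbitrary Orders

*Proof of Theorem 3.1.* Fix $K\ge1$ and let $V_K=\sum_{k<K}\|z_{k+1}-z_k\|_1$. Summing (C.8) gives

$$V_K\le\|z_0\|_1+4\sum_{k<K}\varepsilon_k. \tag{D.1}$$

We bound $V_K$ independently of $K$ and of the order.

**Cutting the run into windows.** Partition $[0,K)$ from the left as follows. A window $[a,b)$ starting at $a$ ends at the first $b\le K$ with $\|z_b-z_a\|_1>1$, or at $K$ if there is none. Every window except possibly the last contributes more than $1$ to $V_K$. So there are at most $V_K+1$ windows. By (C.7), each window with its last step removed is $\Gamma_0$-stable, where $\Gamma_0=e^2M/m$.

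**The cost of one window.** For a window $J$, apply (C.5) with $\Gamma=\Gamma_0$ to all steps but the last, and apply (B.1) to the last. This gives

$$4\sum_{k\in J}\varepsilon_k\le\Omega(\delta(J)),\qquad \Omega(\theta):=\frac{4p}{m}\sum_{j=0}^\infty\omega\Big(C\sqrt\theta\,e^{-cj^{1/n_B}}\Big),$$

where the term $j=0$ accounts for the last step. The constants in $\Omega$ depend only on $p,m,M,c_1,c_2$.

For $\theta>0$, substitute $t=C\sqrt\theta\,e^{-cj^{1/n_B}}$ in the integral test. The series converges provided

$$\int_0^{C\sqrt\theta}\omega(t)\,\big(\log(C\sqrt\theta/t)\big)^{n_B-1}\,\frac{dt}{t}<\infty,$$

which follows from (2.4). Thus $\Omega$ is finite and nondecreasing. By dominated convergence, $\Omega(\theta)\to0$ as $\theta\downarrow0$. Choose $\theta_*>0$ with $\Omega(\theta_*)\le1/2$. Then

$$\Omega(\theta)\le\frac12+\Omega(\Delta_0)\frac{\theta}{\theta_*}\qquad(0\le\theta\le\Delta_0).$$

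**Bounded variation.** The decreases of the windows sum to at most $\Delta_0$. Hence (D.1) yields

$$V_K\le\|z_0\|_1+\frac{V_K+1}{2}+\frac{\Omega(\Delta_0)\Delta_0}{\theta_*}.$$

Since $V_K$ is finite, we may rearrange and let $K\to\infty$:

$$\sum_{k=0}^\infty\|z_{k+1}-z_k\|_1\le2\|z_0\|_1+1+\frac{2\,\Omega(\Delta_0)\Delta_0}{\theta_*}. \tag{D.2}$$

By (C.7), $\|z_0\|_1$ is bounded in terms of $p,m,M$ and the extreme eigenvalues of $B_0$. So (D.2) bounds every $z_k$ in terms of the quantities listed in the theorem, and (C.7) proves (a).

**Finite length.** By (a), every interval is $\Gamma_1$-stable, for one constant $\Gamma_1$ independent of the order. Apply (C.3) with $\Gamma=\Gamma_1$ to $[a,b)$ and let $b\to\infty$. This proves (b).

**Contraction on a round.** Let $J=[a,b)$ be a round. For each block $i$, choose a visit $k\in J$. By (a) and Lemma C.1(i), $\|g_k\|^2\le C\gamma_k\le C\delta(J)$. By (C.3), $\|x_k-x_a\|\le C\sqrt{\delta(J)}$. Therefore

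$$\|\nabla_iF(x_a)\|\le\|g_k\|+M\|x_k-x_a\|\le C\sqrt{\delta(J)}.$$

Squaring and summing over the blocks gives

$$2m\Delta_a\le\|\nabla F(x_a)\|^2\le C(\Delta_a-\Delta_b),$$

which proves (c). The remaining claims follow because $\Delta_k$ is nonincreasing. □

### D.2 Asymptotic Rate

*Proof of Theorem 3.2.* By Theorem 3.1, $x_k\to x^*$. Hence $x^*\in U$, and $F$ is $C^2$ near $x^*$. Also $Q\succeq mI$, since $x^*$ is interior to $\mathcal D$. We first prove a blockwise form of the Dennis–Moré condition [16]. Write $i=i_k$ and take limits along non-null steps. If there are only finitely many, the run reaches $x^*$ and there is nothing to prove.

**Search directions.** By (D.2), (C.9) and $\varepsilon_k\to0$, the bounded vectors $z_k'$ and $z_k''$ satisfy $z_k''-z_k'\to0$. Put

$$\tilde B=\bar H_k^{-1/2}B_k^{(i)}\bar H_k^{-1/2},\qquad \tilde s=\bar H_k^{1/2}s_k,$$

and define $\tilde B_+$ in the same way from $B_{k+1}^{(i)}$. Then

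$$\operatorname{tr}\tilde B_+-\operatorname{tr}\tilde B=1-\frac{\|\tilde B\tilde s\|^2}{\tilde s^\top\tilde B\tilde s}\to0,\qquad \frac{\det\tilde B_+}{\det\tilde B}=\frac{\|\tilde s\|^2}{\tilde s^\top\tilde B\tilde s}\to1.$$

Expanding the square gives $\|\tilde B\tilde s-\tilde s\|^2=o(\|\tilde s\|^2)$. Since $\bar H_k-Q_{ii}\to0$ and $d_k$ is parallel to $s_k$,

$$g_k=-B_k^{(i)}d_k=-Q_{ii}d_k+o(\|d_k\|). \tag{D.3}$$

**Unit steps.** Theorem 3.1(a) gives $d_k\to0$ and $-g_k^\top d_k\ge\|d_k\|^2/C$. By Taylor's theorem and (D.3),

$$F(x_k+P_id_k)-F(x_k)=\big(\tfrac12+o(1)\big)g_k^\top d_k,\qquad \nabla_iF(x_k+P_id_k)^\top d_k=o(\|d_k\|^2).$$

As $c_1<1/2$ and $c_2>0$, the unit step eventually satisfies (2.2). Hence $s_k=-Q_{ii}^{-1}g_k+o(\|g_k\|)$, which also holds at null steps. With $w_k=x_k-x^*$, we have $g_k=P_i^\top Qw_k+o(\|w_k\|)$. This proves (3.1).

**Cyclic order.** Composing (3.1) over a sweep gives $w_{(r+1)n_B}=Tw_{rn_B}+o(\|w_{rn_B}\|)$, where $T=T_{n_B}\cdots T_1$. The claim follows by choosing norms in which $\|T\|$ is arbitrarily close to the spectral radius of $T$.

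**Uniform sampling.** Let $\sigma=\lambda_{\min}(Q_{\rm d}^{-1}Q)$ and $\|w\|_Q^2=w^\top Qw$. For every $w$,

$$\frac1{n_B}\sum_i\|T_iw\|_Q^2=\|w\|_Q^2-\frac{w^\top QQ_{\rm d}^{-1}Qw}{n_B}\le\Big(1-\frac{\sigma}{n_B}\Big)\|w\|_Q^2.$$

Set $X_k=\|T_{i_k}w_k\|_Q^2/\|w_k\|_Q^2\in[0,1]$, with $X_k=0$ if $w_k=0$. Its conditional mean given the past is at most $1-\sigma/n_B$. Averages of bounded martingale differences tend to zero almost surely, so

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}X_k\le1-\frac{\sigma}{n_B}\qquad\text{almost surely}.$$

By (3.1), $\|w_{k+1}\|_Q^2\le(X_k+\eta_k)\|w_k\|_Q^2$ for some $\eta_k\ge0$ tending to zero. Multiply these inequalities and apply the arithmetic–geometric mean inequality. Since $\Delta_k=O(\|w_k\|_Q^2)$, we obtain (3.2). □

### D.3 Global Convergence Under Relaxed Assumptions

*Proof of Theorem 3.3.* We use the Byrd–Nocedal potential $\psi(B)=\operatorname{tr}B-\log\det B\ge0$ [4], in the form used in [5, 6]. At a non-null step, put

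$$\xi_k=\log\frac{\|g_k\|^2\,y_k^\top s_k}{m\,\tau_k^2},$$

and put $\xi_k=0$ at a null step. By Cauchy–Schwarz and (B.2),

$$\xi_k\ge0,\qquad \|g_k\|^2\le Ce^{\xi_k}\delta_k. \tag{D.4}$$

At a non-null step, (B.2)–(B.4) and the inequality $t\ge\log t$ give

$$\psi(B_{k+1})-\psi(B_k)\le L-\frac{\|g_k\|^2}{\gamma_k}-\log\frac{\gamma_k\,y_k^\top s_k}{\tau_k^2}\le L-\log m-\xi_k.$$

Hence $\sum_{k<K}(1+\xi_k)\le C_3K$ for $K\ge1$, where $C_3=1+\psi(B_0)+L+|\log m|$.

Take $R=R(K)\ge1$ disjoint rounds in $[0,K)$, and let $t=2C_3K/R$. At least $R/2$ of them satisfy $\sum_{k\in J}(1+\xi_k)\le t$. Such a round $J=[a,b)$ has at most $t$ steps, each with $\xi_k\le t$. For $k\in J$, (B.1), Cauchy–Schwarz and (D.4) give

$$\|x_k-x_a\|^2\le Ct\,\delta(J),\qquad \|g_k\|^2\le Ce^t\delta(J).$$

Every block is visited in $J$, so Lipschitz continuity of the gradient yields

$$2m\Delta_a\le\|\nabla F(x_a)\|^2\le Ce^t(\Delta_a-\Delta_b).$$

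Thus $\Delta_b\le\Delta_a\exp(-e^{-t}/C)$. Multiplying over these rounds,

$$\Delta_K\le\Delta_0\exp\Big(-\frac{R}{2C}\,e^{-2C_3K/R}\Big).$$

Since $K/R\ge1$, the factor $2C$ can be absorbed into the inner exponential. This proves (3.3).

If every interval of some fixed length is a round, then $\liminf_kR(k)/k>0$. This covers essentially cyclic orders and permuted sweeps. Under i.i.d. sampling with positive probabilities, the successive times needed to visit all blocks are i.i.d. with finite mean. The strong law of large numbers gives $\liminf_kR(k)/k>0$ almost surely. □

## E Global Convergence for Non-smooth Functions

### E.1 Smoothness Near the Accumulation Points

The hypothesis below follows [7] and [1, Assumption E.1]. Our estimates use smoothness only on the set $U$, so no smooth extension of $F$ is needed.

**Corollary E.1.** *Let $F$ be as in Section 2.2, and consider a run of Algorithm 1 with $F$ differentiable at every iterate. Suppose all accumulation points of the run lie in an open set $V$.*

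- *(i) If $F$ has a locally Lipschitz gradient on $V$ and $\liminf_kR(k)/k>0$, then $x_k\to x^*$ R-linearly.*
- *(ii) If $F$ is $C^2$ on $V$, with diagonal Hessian blocks locally Hölder of some exponent $\nu>0$, then $\Delta_k\le C(1-c)^{R(k)}$. In particular, $x_k\to x^*$ if the order is fair.*

*Here the constants may depend on the run.*

*Proof.* The proof of (B.1) uses only (2.1) and the Armijo condition. Since $\sum_k\delta_k\le\Delta_0$, it gives $s_k\to0$.

The set of accumulation points is compact, and the distance from $x_k$ to it tends to zero. So it has a compact neighborhood $W\subset V$ that contains $[x_k,x_{k+1}]$ for all $k\ge k_0$, for some $k_0$. If $x_{k_0}=x^*$, there is nothing to prove. Otherwise, regard $(x_{k_0},B_{k_0})$ as the initial state and take

$$U=W\cap\{x:F(x)\le F(x_{k_0})\}.$$

A locally Lipschitz map is Lipschitz on each compact subset of its domain, and the same holds for a fixed Hölder exponent. Thus the restarted run satisfies Assumption 2.1. In case (ii) it also satisfies Assumption 2.2, with $\omega(t)=Ct^\nu$. There the lower Hessian bound follows from strong convexity and continuity, and the upper bound from compactness.

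Discarding $k_0$ steps loses at most $k_0$ rounds. Apply Theorem 3.3 in case (i) and Theorem 3.1 in case (ii). □

### E.2 Example

**Corollary E.2 (Overlapping GroupLASSO).** *In (1.1), let $f$ be strongly convex and $C^3$, and let the penalty parameters and weights be nonnegative. Consider any run of Algorithm 1 with a fair order, such that $F$ is differentiable at every iterate. Then either $x_k\to x^*$, or the run has a non-optimal accumulation point at which $F$ is not differentiable.*

*Proof.* Let $V$ be the open set on which every coordinate or group carrying a positive penalty is nonzero. The function $F$ is $C^3$ on $V$ and is not differentiable outside $V$.

If $x^*$ is an accumulation point, monotonicity gives $\Delta_k\to0$, so $x_k\to x^*$. Otherwise all accumulation points are non-optimal. They cannot all lie in $V$, because Corollary E.1(ii) would then give $x_k\to x^*$. □
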